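# Clustering in high dimension with few matrix-vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a mixture of $K$ isotropic Gaussians, observed at $n$ points in dimension $p\ge n$. We ask what separation is needed to cluster it when the data matrix can only be multiplied by vectors. The vectors may be chosen adaptively, and all other computation is free. For every $2\le K\le n^{1-c}$, the answer is the BBP threshold $\Delta^2=\sqrt{pK^2/n}$, with constant one. Above it, $O(\log^2 n)$ products suffice. Below it, $n^{\Omega(1)}$ products are needed to beat random guessing, and $n^{1-o(1)}$ are needed when $K=n^{o(1)}$. The lower bound relies on no conjecture. It also holds for $K\gg\sqrt n$, where single linkage succeeds far below the BBP threshold. The proof rests on an inequality for two samples from the posterior distribution.

## 1 Introduction

The power method, Lloyd's algorithm, EM and approximate message passing (AMP) all access the data in the same way: they multiply the data matrix, or its transpose, by vectors computed from earlier products. We study the limits of this form of access.

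**Set-up.** Let $2\le K\le n\le p$. The labels $k_1,\dots,k_n$ are i.i.d. uniform on $[K]$. Independently, the means $\mu_1,\dots,\mu_K$ are i.i.d. $\mathcal N(0,p^{-1}\Delta^2I_p)$, so that $\|\mu_k-\mu_l\|^2/2$ is close to $\Delta^2$. The data matrix is
$$Y=A\mu+E\in\mathbb R^{n\times p},$$
where $A_{ik}=\mathbf 1_{k_i=k}$, the rows of $\mu$ are the means, and $E$ is an independent standard Gaussian matrix. The target is the partition $G^*$ defined by the labels, or its partnership matrix $M^*=AA^T$. We set
$$m=\frac nK,\qquad \theta=\frac{\Delta^2}{\sqrt{pK^2/n}} .$$
The BBP transition [3], where the top eigenvalues of $YY^T$ leave the bulk, occurs at $\theta=1$.

**The two branches of the computational barrier.** Lesieur et al. [2] conjectured, for fixed $K$, that efficient clustering requires $\theta>1$. Even, Giraud and Verzelen [1] allowed $K$ to grow. They showed that the information barrier is of order $\sqrt{pK\log(K)/n}$ and that the barrier for low-degree polynomials is, up to logarithms,
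$$\sqrt{pK^2/n}\ \wedge\ \sqrt p .$$
Thus the BBP prediction fails for $K\gg\sqrt n$. The second branch is attained by single linkage, which computes all pairwise distances. This suggests two questions.

1. Can the branch $\sqrt p$ be reached with a small number of well-chosen matrix-vector products?
2. Can such products reach below the BBP threshold at all, if unlimited computation is allowed between them?

**Our contribution.** Both answers are negative.

1. For $\theta\le1-\eta$, any algorithm that beats random guessing needs at least of order $(n/(K\log n))^{1/3}$ products. It also needs at least of order $n/(K^4\log n)$ products (Theorem 1).
2. For $\theta\ge1+\eta$, $O(\log^2n)$ products give a non-trivial estimate of $M^*$. They give perfect recovery once $K\ge C\log n$ (Theorem 2).

| Resources | Barrier for $\Delta^2$ |
|---|---|
| Unlimited [1] | $\sqrt{pK\log(K)/n}$, up to constants |
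| Polynomial time, on low-degree evidence [1] | $\sqrt{pK^2/n}\wedge\sqrt p$, up to logarithms |
| $n^{o(1)}$ products (this paper) | $\sqrt{pK^2/n}$, with constant one |

*Barriers for $p\ge n$ and $K\le n^{1-c}$.*

**Literature review.** The low-degree bound of [1] has been sharpened to the BBP constant and extended to smaller dimensions [4, 5]. Such bounds do not go beyond the branch $\sqrt p$, since the problem is easy there. The Kesten–Stigum prediction breaks down similarly in block models with more than $\sqrt n$ communities [6].

The closest work on adaptive products is by Simchowitz, El Alaoui and Recht [7]. They bound the number of products needed to find a rotation-invariant spike above the BBP transition. We borrow from them the reduction to orthonormal queries, the Gaussian likelihood of the answers, and the idea of truncating this likelihood. Rotation invariance also underlies later lower bounds for low-rank approximation [8]. Query bounds for detecting planted structures have been derived from communication complexity [9]. AMP is known to be optimal among first-order methods when the rank and the number of iterations are fixed [10, 11].

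In our setting the signal is discrete, and both its rank and the number of iterations may be polynomial in $n$. We know of no earlier query lower bound in this regime. Our argument can be viewed as an adaptive form of the second moment method, which was applied to clustering in [12].

The algorithm of Theorem 2 is a form of compressive spectral clustering [13, 14]. Only its analysis down to the threshold is ours, and it uses a block reduction of the kind found in [15].

**Outline and notation.** Sections 2 and 3 state the lower and upper bounds, and Section 4 discusses them. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The matrix $H$ is the projection orthogonal to the all-ones vector, in the dimension given by the context. Constants $c,C$ depend only on $\eta$ and may change from line to line. The proportion of misclassified points is
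$$err(\hat G,G^*)=1-\frac1n\max_{\pi\in\mathcal S_K}\sum_k|G_k^*\cap\hat G_{\pi(k)}|.$$

## 2 Query lower bound

**Definition 1.** An *$(r,b)$-algorithm* runs for $r$ rounds. In round $t$, it chooses $U_t\in\mathbb R^{n\times b}$ and $V_t\in\mathbb R^{p\times b}$, and receives $Y^TU_t$ and $YV_t$ exactly. Its choices and its output are arbitrary measurable functions of the previous answers, the parameters $(n,p,K,\Delta)$, and an independent random seed. We call $q=rb$ its *number of queries*.

Note that $n$ queries reveal $Y$. As in [1], we measure performance on the partnership matrix:
$$MMSE_{r,b}=\inf_{\hat M}\frac1{n(n-1)}\sum_{i\ne j}\mathbb E\big[(\hat M_{ij}-M^*_{ij})^2\big],$$
where the infimum is over $(r,b)$-algorithms. The constant estimator $1/K$ has error $1/K-1/K^2$.

**Theorem 1.** *Let $\eta\in(0,1/2]$, and assume that $p\ge n$ and $0<\theta\le1-\eta$. Define $\zeta>0$ by*
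$$\zeta^2=q\,\min(rq,\ rK,\ K^3)\,\frac{K\log n}{n}.$$
*Then*
$$MMSE_{r,b}\ge\Big(\frac1K-\frac1{K^2}\Big)(1-C\zeta).$$
*Moreover, every partition $\hat G$ into $K$ groups returned by an $(r,b)$-algorithm satisfies*
$$\mathbb E[err(\hat G,G^*)]\ge1-\frac1K-C\sqrt\zeta .$$

Since $r\le q$, no algorithm improves on random guessing when $q=o((m/\log n)^{1/3})$, or when $q=o(n/(K^4\log n))$. An algorithm with $n^{o(1)}$ rounds needs at least $n^{-o(1)}(\sqrt m\vee m/K)$ queries.

**Sketch of the proof.** Some clusters may really be learned. For instance, when $\Delta^2\gg\sqrt{p\log n}$, the vector $YY^Te_1$ reveals the cluster of the first point. We therefore record how much of each cluster lies in the span of the queries, and we declare the cluster *exposed* when this amount passes a threshold. The goal is to show that few clusters become exposed.

Condition on the exposed clusters, and let $X,X'$ be two independent posterior samples of the remaining signal. If $\Pi$ is the projection onto the part of the matrix seen so far, the likelihood ratios satisfy
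$$L_XL_{X'}=L_{X+X'}\,e^{\langle\Pi X,\Pi X'\rangle}.$$
This identity holds however the queries are chosen. It says that the dependence between $X$ and $X'$ must be paid for by $\langle\Pi X,\Pi X'\rangle$.

If the queries are aligned with the clusters, then $X$ and $X'$ overlap, and a large overlap is unlikely under the prior. For unexposed clusters, the relevant deviations of the overlap have Gaussian tails. When $\theta<1$, their cost exceeds $\langle\Pi X,\Pi X'\rangle$ by a fixed proportion. The overlap is a $K\times K$ matrix, and its unknown direction costs an entropy of order $K(q\wedge K)\log n$. This entropy then bounds the progress made in one round.

## 3 Clustering above the BBP threshold

Computing $K$ eigenvectors would be too expensive. Instead, we apply a polynomial of degree $O(\log n)$ in $YY^T$ to $O(\log n)$ Gaussian vectors, and compare the rows of the result.

**Theorem 2.** *Let $\eta\in(0,1/2]$. Let $n\to\infty$ with $p\ge n$, $m/\log n\to\infty$ and $\theta\ge1+\eta$. There is an $(r,b)$-algorithm with $r,b\le C\log n$, using $O(np\log^2n)$ arithmetic operations, such that for large $n$:*

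1. *its mean squared error is at most $(1-c)(1/K-1/K^2)$;*
2. *if $K\ge C\log n$, it recovers $G^*$ with probability at least $1-n^{-2}$.*

For $K\le n^{1-c}$, the number of queries needed for non-trivial estimation therefore jumps from $O(\log^2n)$ to $n^{\Omega(1)}$ as $\theta$ decreases through $1$.

## 4 Discussion

### 4.1 Comparison to polynomial time

Let $K=n^a$ with $1/2<a<1$, and suppose that
$$C\sqrt{p\log n}\le\Delta^2\le(1-\eta)\sqrt{pK^2/n}.$$
In this polynomially wide range, single linkage recovers $G^*$ with high probability [1]. By Theorem 1, every algorithm with $n^{o(1)}$ queries misclassifies a proportion $1-o(1)$ of the points. The easy phase of [1] thus splits in two, and the threshold predicted in [2] is the dividing line.

### 4.2 An unconditional gap

Let $K$ be a large constant and $\theta=1/2$. Exact $K$-means then clusters almost all points correctly [1]. Yet non-trivial clustering needs $\Omega(n/\log n)$ queries, within a logarithm of the number needed to read $Y$. In particular, Lloyd's algorithm, EM with known variance and AMP, started independently of the data, fail for $o(n/\log n)$ iterations. For growing $K$, taking $b=K$ shows that they fail for $o(\sqrt{n/(K^3\log n)})$ iterations.

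### 4.3 Limitations

We locate the threshold for all $K\le n^{1-c}$, but we determine the exponent of the query complexity below it only for $K=n^{o(1)}$. For larger $K$, we expect about $n/K$ queries to be necessary just below the threshold. We have not proved this.

Theorem 1 counts products and is not a bound on running time. It does not cover nonlinear operations on the entries of $Y$. Theorem 2 uses the prior on the means.

## A Proof of Theorem 1

We may assume that $\zeta\le1/4$, since otherwise the result is trivial. Then $m\ge16\log n$ and $2q\le n$. By Gram–Schmidt, adding new directions if necessary, we may assume that $[U_1,\dots,U_r]$ and $[V_1,\dots,V_r]$ have orthonormal columns.

Let $\mathcal T_t$ denote the queries and answers of the first $t$ rounds. Let $P_t$ be the orthogonal projection of $\mathbb R^n\times\mathbb R^p$ onto $\mathrm{span}(U_1,\dots,U_t)\times\mathrm{span}(V_1,\dots,V_t)$. Set
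$$h=\frac{\sqrt n}K,\qquad\lambda=\frac{\Delta^2}{\sqrt p},\qquad\delta_0=\frac\eta{100},\qquad\Lambda=e^{16/\eta},\qquad\delta=\frac{\delta_0}{4\Lambda+5}.$$
Note that $\theta=h\lambda$. For $k\in\mathcal A\subset[K]$, define
$$z_k=\Big(\frac{\mathbf 1_{G_k^*}}{\sqrt h},\frac{\mu_k}{\sqrt\lambda}\Big),\qquad z_k^{\mathcal A}=z_k-\frac1{|\mathcal A|}\sum_{l\in\mathcal A}z_l .$$

The sets $\mathcal A_t$ of unexposed clusters are defined recursively from $\mathcal A_0=[K]$. Put $e_k(t)=\|(P_t-P_{t-1})z_k^{\mathcal A_{t-1}}\|^2$ if $k\in\mathcal A_{t-1}$, and $e_k(t)=0$ otherwise. Then put
$$x_k(t)=\sum_{s\le t}e_k(s),\qquad\mathcal A_t=\{k:x_k(t)\le\delta h\},\qquad\Psi_t=\frac1K\sum_k\Big(\frac{x_k(t)}{\delta h}\wedge1\Big).$$
Differences $z_k-z_l$ do not depend on the centering. Hence, for $k,l\in\mathcal A_t$,
$$\|P_t(z_k-z_l)\|^2\le2x_k(t)+2x_l(t),\qquad\|P_tz_k^{\mathcal A_t}\|^2\le4\delta h,\tag{1}$$
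where the second bound follows from the first by averaging over $l$.

**Lemma 1.** *Every $(r,b)$-algorithm with $q\le n$ satisfies $\mathbb E\Psi_r\le C\zeta$.*

We first deduce the theorem. Let $\hat A\in\{0,1\}^{n\times K}$ be the membership matrix of $\hat G$, and let $\xi$ be an independent uniform vector in $\{-1,1\}^K$. Add one round that queries the unit vector $u=\hat A\xi/\sqrt n$. This multiplies $\zeta$ by at most $\sqrt8$.

Set $d_{kl}=\hat A^T(\mathbf 1_{G_k^*}-\mathbf 1_{G_l^*})/m$, so that $\langle(u,0),z_k-z_l\rangle^2=h\langle\xi,d_{kl}\rangle^2$. For all $k,l$,
$$\langle\xi,d_{kl}\rangle^2\wedge1\le\Big(\frac{x_k(r+1)}{\delta h}\wedge1\Big)+\Big(\frac{x_l(r+1)}{\delta h}\wedge1\Big).$$
This follows from (1) if both clusters are unexposed, and it is trivial otherwise.

By the Paley–Zygmund inequality, $\mathbb E_\xi[\langle\xi,d\rangle^2\wedge1]\ge(\|d\|^2\wedge1)/24$ for every vector $d$. With probability at least $1-n^{-4}$, all clusters have size at most $2m$, and then $\|d_{kl}\|^2\le8$. In all cases, $\|d_{kl}\|^2\le K^2$. Lemma 1 therefore gives $K^{-2}\sum_{k,l}\mathbb E\|d_{kl}\|^2\le C\zeta$. Since $\sum_{k,l}\|d_{kl}\|^2=2K\|HA^T\hat A\|^2/m^2$, we obtain
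$$\mathbb E\|HA^T\hat A\|^2\le C\zeta\,n^2/K.\tag{2}$$

For every permutation $\pi$, we have $\sum_k|G_k^*\cap\hat G_{\pi(k)}|\le m+\sqrt K\|HA^T\hat A\|$. Together with (2), this proves the bound on $err$.

For the other bound, fix the seed and let $\hat A$ be drawn from the law of $A$ given $\mathcal T_r$. This is a valid output. As $M^*-\mathbf 1\mathbf 1^T/K=AHA^T$, (2) gives
$$\mathbb E\big\|\mathbb E[M^*\mid\mathcal T_r]-\mathbf 1\mathbf 1^T/K\big\|^2=\mathbb E\langle AHA^T,\hat AH\hat A^T\rangle=\mathbb E\|HA^T\hat AH\|^2\le C\zeta n^2/K .$$
The conditional expectation is the best estimator, so the law of total variance concludes the proof. ∎

### A.1 Proof of Lemma 1

By conditioning on the seed, we may assume that the algorithm is deterministic. Set $R=K(q\wedge K)\log n$.

**Lemma 2.** *Let $0\le t<r$, and let $\mathcal A\subset[K]$ satisfy $|\mathcal A|\ge(1-\eta/8)K$. Let $F\subset\{\mathcal A_t=\mathcal A\}$ be an event of positive probability determined by $(A,\mu,\mathcal T_t)$. Then*
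$$\mathbb E\Big[\frac1{\sqrt b}\sum_{k\in\mathcal A}\big(e_k(t+1)\wedge\delta h\big)+\frac1{\sqrt q}\sum_{k\in\mathcal A}\|P_tz_k^{\mathcal A}\|^2\ \Big|\ F\Big]\le C\sqrt{R+\log\frac1{\mathbb P(F)}} .$$

We apply this lemma to two families of events. For $\ell$ disjoint events $F_j$, Jensen's inequality gives
$$\sum_j\mathbb P(F_j)\sqrt{R+\log(1/\mathbb P(F_j))}\le\sqrt{R+\log(\ell+1)}.\tag{3}$$

*First bound.* Let $\Omega_t=\{|\mathcal A_t|\ge(1-\eta/8)K\}$. This is a disjoint union of at most $2^K$ events $\{\mathcal A_t=\mathcal A\}$. Since $Kh=\sqrt n$, Lemma 2 and (3) give
$$\mathbb E[(\Psi_{t+1}-\Psi_t)\mathbf 1_{\Omega_t}]\le C\sqrt{bR/n}.$$
If $\Omega_t$ fails, then $\Psi_t>\eta/8$. Hence
$$\sum_{t<r}(\Psi_{t+1}-\Psi_t)\mathbf 1_{\Omega_t}\ge\Psi_r\wedge\frac\eta8\ge\frac\eta8\Psi_r .$$
It follows that $\mathbb E\Psi_r\le C\sqrt{rq(q\wedge K)K\log(n)/n}$.

*Second bound.* Let $F_t=\{\mathcal A_t=[K]\ne\mathcal A_{t+1}\}$ for $t<r-1$, and let $F_{r-1}=\{\mathcal A_{r-1}=[K]\}$. These events form a partition. Each $F_t$ is determined by $(A,\mu,\mathcal T_t)$, because $\mathcal T_t$ determines the next queries.

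On $F_t$, we have $x_k(t)=\|P_tz_k^{[K]}\|^2$ and $\Psi_r\le K\Psi_{t+1}$. Therefore
$$\delta h\,\Psi_r\le\sum_k\|P_tz_k^{[K]}\|^2+\sum_k\big(e_k(t+1)\wedge\delta h\big).$$
Lemma 2 and (3) give $\mathbb E\Psi_r\le C\sqrt{qR}/h\le C\sqrt{qK^4\log(n)/n}$. ∎

### A.2 Proof of Lemma 2

Condition on the $\sigma$-field $\mathcal H$ generated by $(G_k^*,\mu_k)_{k\notin\mathcal A}$ and by the average of $(\mu_k)_{k\in\mathcal A}$. The remaining labels are i.i.d. uniform on $\mathcal A$. The centered means are independent of these labels and, being Gaussian, of $\mathcal H$.

Let $Z$ be the matrix with columns $(z_k^{\mathcal A})_{k\in\mathcal A}$. Write $Z_1$ for its first $n$ rows and $Z_2$ for its last $p$ rows, and let $\pi$ be its law given $\mathcal H$. Then
$$Y=X_0+X+E,\qquad X=\sqrt\theta\,Z_1Z_2^T,$$
where $X_0$ is $\mathcal H$-measurable. Given $\mathcal H$, the indicator $\mathbf 1_F$ is a function of $(Z,\mathcal T_t)$.

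Write $U=[U_1,\dots,U_t]$ and $V=[V_1,\dots,V_t]$. The answers are equivalent to $\Pi Y$, where $\Pi=\Pi_t$ is the orthogonal projection
$$\Pi Y=Y-(I-UU^T)Y(I-VV^T).$$
Round $s$ reveals $(\Pi_s-\Pi_{s-1})Y$. The range of $\Pi_s-\Pi_{s-1}$ is determined by the past and is orthogonal to everything seen before. So, for any fixed matrix $X$, the noise revealed in round $s$ is conditionally standard Gaussian on that range.

Let $\mathbb P_0$ be the law of $\mathcal T_t$ when $Y=X_0+E$. By the above, the law of $\mathcal T_t$ when $Y=X_0+X+E$ has density
$$L_X=\exp\big(\langle\Pi X,Y-X_0\rangle-\|\Pi X\|^2/2\big)$$
with respect to $\mathbb P_0$. For all fixed $X,X'$, we thus have
$$L_XL_{X'}e^{-\langle\Pi X,\Pi X'\rangle}=L_{X+X'},\qquad\mathbb E_0L_{X+X'}=1.\tag{4}$$

From now on, a prime refers to an independent copy of $Z$. The overlaps are $N_j=Z_j^TZ_j'$ for $j=1,2$. Let $\mathcal S$ be the set of $|\mathcal A|\times|\mathcal A|$ matrices with rank at most $2q$ and $\|S\|_\infty\le\delta_0h$. Define
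$$\phi(N)=\max_{S\in\mathcal S}\Big\{\langle N,S\rangle-\frac{1+\eta/2}2\|S\|^2\Big\}.$$
The next lemma shows that $\phi$ is small under the prior.

**Lemma 3.** *Under $\pi\otimes\pi$, we have $\mathbb E\,e^{\phi(N_1)+\phi(N_2)}\le e^{CR}$.*

Let $W$ be obtained by stacking $U^TZ_1$ above $V^TZ_2$. Let $g_1$ and $g_2$ be the matrices $U_{t+1}^TZ_1$ and $V_{t+1}^TZ_2$, with every column longer than $\sqrt{\delta h}$ rescaled to that length. The next lemma shows that $\phi$ is large when the queries are aligned with $Z$.

**Lemma 4.** *Fix the queries. Let $\nu$ be any law for $Z$, with finite second moments, under which the columns of $W$ have squared norm at most $4\delta h$. Set $\Gamma=\mathbb E_\nu WW^T$ and $\Gamma_j=\mathbb E_\nu g_jg_j^T$. Then*
$$\mathbb E_{\nu\otimes\nu}\big[\phi(N_1)+\phi(N_2)-\langle\Pi X,\Pi X'\rangle\big]\ \ge\ \Xi:=\frac\eta{64}\big(\|\Gamma\|^2+\|\Gamma_1\|^2+\|\Gamma_2\|^2\big).$$

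Set $w=\int L_X\mathbf 1_F\,d\pi$. When $w>0$, let $d\nu=w^{-1}L_X\mathbf 1_F\,d\pi$, which is the law of $Z$ given $\mathcal H$, $\mathcal T_t$ and $F$. It has finite moments because $L_X$ is bounded in $X$. It satisfies the column bound by (1). Lemma 4, Jensen's inequality and (4) give
$$w^2e^{\Xi}\le\iint L_{X+X'}\,e^{\phi(N_1)+\phi(N_2)}\,d\pi\,d\pi .$$
The overlaps $N_j$ do not depend on $\mathcal T_t$. Hence $\mathbb E_0[w^2e^\Xi]\le e^{CR}$, by (4) and Lemma 3. By Cauchy–Schwarz,
$$\mathbb E[\mathbf 1_Fe^{\Xi/2}\mid\mathcal H]=\mathbb E_0[we^{\Xi/2}]\le e^{CR}.$$
Averaging over $\mathcal H$ and applying Jensen's inequality again, we get
$$\mathbb E[\Xi\mid F]\le CR+2\log(1/\mathbb P(F)).$$

Finally, the $\nu$-expectation of the random variable in Lemma 2 is at most
$$\frac{\operatorname{Tr}\Gamma_1+\operatorname{Tr}\Gamma_2}{\sqrt b}+\frac{\operatorname{Tr}\Gamma}{\sqrt q}\le\|\Gamma_1\|+\|\Gamma_2\|+\sqrt2\,\|\Gamma\|\le C\sqrt\Xi .$$
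Taking the expectation given $F$ proves the lemma. ∎

### A.3 Proof of Lemma 3

We first show that, for $j=1,2$ and every $S$ with $\|S\|_\infty\le2\delta_0h$,
$$\log\mathbb Ee^{\langle N_j,S\rangle}\le\frac{1+\eta/2}2\|S\|^2.\tag{5}$$
The matrix $\bar S=HSH$ satisfies $\|\bar S\|\le\|S\|$ and $\|\bar S\|_\infty\le8\delta_0h$.

For $j=1$, the variable $\langle N_1,S\rangle=h^{-1}\sum_i\bar S_{k_ik_i'}$ is a sum of at most $n$ independent centered terms. Each is bounded by $8\delta_0$ and has variance $\|\bar S\|^2/(h|\mathcal A|)^2$. Using $e^x\le1+x+e^{|x|}x^2/2$, we get
$$\log\mathbb Ee^{\langle N_1,S\rangle}\le\frac{e^{8\delta_0}}{2(1-\eta/8)^2}\|S\|^2\le\frac{1+\eta/2}2\|S\|^2 .$$

For $j=2$, the variable $\langle N_2,S\rangle$ has the law of $p^{-1/2}\sum_{i\le p}\gamma_i^T\bar S\gamma_i'$, for independent standard Gaussian vectors $\gamma_i,\gamma_i'$. We have $\|\bar S\|_{op}^2\le4\delta_0^2h^2K^2\le4\delta_0^2p$, since $p\ge n$. Hence
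$$\log\mathbb Ee^{\langle N_2,S\rangle}=-\frac p2\log\det\Big(I-\frac{\bar S^T\bar S}p\Big)\le\frac{\|S\|^2}{2(1-4\delta_0^2)} .$$
This proves (5).

Let $\varepsilon=\delta_0h/n$. The matrices in $\mathcal S$ have rank at most $2q\wedge K$ and norm at most $\delta_0hK\le n^2\varepsilon$. Discretizing the two factors of a rank factorization gives an $\varepsilon$-net of $\mathcal S$, contained in $\mathcal S$, with at most $e^{CR}$ points.

Given $N$ and $S\in\mathcal S$, take the net point closest to $S$. At an entry where $|N_{kl}|$ is largest, add $K\varepsilon$ with the sign of $N_{kl}$. Since $\|N\|\le K\|N\|_\infty$, the resulting matrix $\tilde S$ satisfies
$$\langle N,\tilde S\rangle\ge\langle N,S\rangle,\qquad\|\tilde S\|_\infty\le2\delta_0h,\qquad\|\tilde S\|^2\le\|S\|^2+1 .$$
It belongs to a fixed set of at most $2K^2e^{CR}$ matrices. Summing over this set and using (5) gives $\mathbb Ee^{\phi(N_j)}\le e^{CR}$. The lemma follows because $N_1$ and $N_2$ are independent. ∎

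### A.4 Proof of Lemma 4

For random matrices, write $(S,T)=\mathbb E_{\nu\otimes\nu}\langle S,T\rangle$ and $|S|^2=(S,S)$. If $f$ and $g$ are matrix-valued functions of $Z$ with $|\mathcal A|$ columns, independence gives
$$(f^Tf',\,g^Tg')=\|\mathbb E_\nu fg^T\|^2\ge0.\tag{6}$$
In the same way, for fixed symmetric matrices $J_1,J_2$,
$$(W^TJ_1W',\,W^TJ_2W')=\operatorname{Tr}(J_1\Gamma J_2\Gamma).\tag{7}$$

Let $O_1=Z_1^TUU^TZ_1'$ and $O_2=Z_2^TVV^TZ_2'$. The four matrices $O_j$ and $N_j-O_j$ all have the form $f^Tf'$. By the definition of $\Pi$,
$$\langle\Pi X,\Pi X'\rangle=\theta\big(\langle N_1,N_2\rangle-\langle N_1-O_1,N_2-O_2\rangle\big).$$
Its expectation is $\theta D$, where
$$D=(N_1,O_2)+(N_2,O_1)-(O_1,O_2).$$
We have $D\ge0$ by (6), so $\theta D\le(1-\eta)D$.

It remains to choose test matrices in $\mathcal S$. The following lemma provides a bounded substitute for the positive and negative parts of $O_1-O_2$.

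**Lemma 5.** *Let $\Gamma\succeq0$, and let $J$ be symmetric with $J^2=I$. There exist $J_+,J_-\succeq0$ such that $\|J_\pm\|_{op}\le\Lambda$, $J_+\Gamma J_-=0$, and*
$$\|\Gamma^{1/2}(J-J_++J_-)\Gamma^{1/2}\|^2\le\|\Gamma\|^2/\log\Lambda .$$

Apply it with $J=\operatorname{diag}(I_{tb},-I_{tb})$, for which $W^TJW'=O_1-O_2$. Set
$$Q_\pm=W^TJ_\pm W',\qquad S_1=O_2+Q_+,\qquad S_2=O_1+Q_-,\qquad\sigma=|S_1|^2+|S_2|^2 .$$
By (7), we have $(Q_+,Q_-)=0$ and $|S_1-S_2|^2\le\eta\|\Gamma\|^2/16$. By (6) and (7),
$$\sigma\ge|O_1|^2+|O_2|^2\ge\tfrac12|O_1+O_2|^2=\tfrac12\|\Gamma\|^2 .$$
Using (6) once more,
$$\begin{aligned}(N_1,S_1)+(N_2,S_2)-D&=(O_1,O_2)+(N_1,Q_+)+(N_2,Q_-)\\&\ge(O_1,O_2)+(O_1,Q_+)+(O_2,Q_-)\\&=(S_1,S_2)\ \ge\ \frac\sigma2-\frac\eta{32}\|\Gamma\|^2.\end{aligned}\tag{8}$$

Next let $T_j=g_j^Tg_j'$, so that $|T_j|^2=\|\Gamma_j\|^2$. Each column of $g_1$ is the corresponding column of $U_{t+1}^TZ_1$ multiplied by a number in $[0,1]$. Hence $U_{t+1}^T\mathbb E_\nu Z_1g_1^T\succeq\Gamma_1\succeq0$, and similarly for $g_2$. By (6),
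$$(N_j,T_j)=\|\mathbb E_\nu Z_jg_j^T\|^2\ge\|\Gamma_j\|^2.\tag{9}$$

Let $\kappa=\eta/4$. The matrix $(1-\eta)(S_j+\kappa T_j)$ has rank at most $2tb+b\le2q$. Its entries are at most $(4\Lambda+5)\delta h=\delta_0h$ in absolute value. It therefore belongs to $\mathcal S$, and we use it in the definition of $\phi(N_j)$. Since $(1-\eta)(1+\eta/2)\le(1-\kappa)^2$, convexity gives
$$(1-\eta)(1+\eta/2)\,|S_j+\kappa T_j|^2\le(1-\kappa)|S_j|^2+\kappa|T_j|^2 .$$
Combining this with (8) and (9), we obtain
$$\begin{aligned}\frac{\mathbb E[\phi(N_1)+\phi(N_2)]-\theta D}{1-\eta}&\ge\frac\kappa2\sigma-\frac\eta{32}\|\Gamma\|^2+\frac\kappa2\big(\|\Gamma_1\|^2+\|\Gamma_2\|^2\big)\\&\ge\frac\eta{32}\big(\|\Gamma\|^2+\|\Gamma_1\|^2+\|\Gamma_2\|^2\big).\end{aligned}$$
As $1-\eta\ge1/2$, the lemma follows. ∎

### A.5 Proof of Lemma 5

Work in an eigenbasis of $\Gamma$, with eigenvalues $\gamma_i$, and let $B=\Gamma^{1/2}J\Gamma^{1/2}$. For $s\in[0,1)$, group the indices with $\gamma_i>0$ according to the value of $\lfloor s+\log_\Lambda\gamma_i\rfloor$. Let $B^s$ be the block-diagonal part of $B$ for this grouping.

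If $s$ is uniform, then $i$ and $j$ are separated with probability at most $|\log(\gamma_i/\gamma_j)|/\log\Lambda$. Moreover, $\gamma_i\gamma_j|\log(\gamma_i/\gamma_j)|\le(\gamma_i^2+\gamma_j^2)/2$ and $\sum_jJ_{ij}^2=1$. So some $s$ satisfies
$$\|B-B^s\|^2\le\frac1{\log\Lambda}\sum_{i,j}\frac{\gamma_i^2+\gamma_j^2}2J_{ij}^2=\frac{\|\Gamma\|^2}{\log\Lambda}.$$

Let $B^s_\pm$ be the positive and negative parts of $B^s$. Set $J_\pm=\Gamma^{-1/2}B^s_\pm\Gamma^{-1/2}$, with the inverse taken on the range of $\Gamma$. Then $J_+\Gamma J_-=0$ and $\Gamma^{1/2}(J-J_++J_-)\Gamma^{1/2}=B-B^s$. On each block, $B^s$ has operator norm at most the largest $\gamma_i$ of the block, which is at most $\Lambda$ times the smallest. Hence $\|J_\pm\|_{op}\le\Lambda$. ∎

## B Proof of Theorem 2

The algorithm can replace $Y$ by $\sqrt\tau\,Y+\sqrt{1-\tau}\,E'$, where $\tau=(1+\eta)/\theta$ and $E'$ is Gaussian noise that it draws itself. We may therefore assume that $\theta=1+\eta$. Set
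$$\mathcal W=\frac{YY^T-(n+p)I}{\sqrt{np}},\qquad s=\frac{m\Delta^2}p=\theta\sqrt{\frac np},\qquad\rho=\frac{\theta^2-1}{\theta^2+s}\ge\frac\eta2 .$$
Let $P$ be the projection onto the top $K$ eigenvectors of $\mathcal W$. In this appendix, matrix error terms are measured in operator norm.

**Lemma 6.** *With probability at least $1-n^{-3}$, the following hold.*

1. *The top $K$ eigenvalues of $\mathcal W$ equal $\theta+1/\theta+o(1)$, and the others lie in $[-2-o(1),2+o(1)]$.*
2. *$A^TPA=m(\rho I+o(1))$.*
3. *If $K\ge\log n$, then $mP_{ii}=O(1)$ and $mP_{ij}=\rho M^*_{ij}+o(1)+O(\sqrt{\log(n)/K})$, uniformly in $i\ne j$.*

Let $x_0$ be the midpoint of $2$ and $\theta+1/\theta$. For $x\in[-3,3]$, define
$$f(x)=\mathbb P\Big[\mathrm{Bin}\Big(d,\frac{x+3}6\Big)\ge d\,\frac{x_0+3}6\Big].$$
This is a polynomial of degree at most $d$. For $d=\lceil C\log n\rceil$, Hoeffding's inequality gives $\|f(\mathcal W)-P\|_{op}\le n^{-5}$ on the event of Lemma 6. We work on this event.

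The algorithm draws a standard Gaussian matrix $\Omega\in\mathbb R^{n\times b}$ and computes $f(\mathcal W)\Omega$ in $2d$ rounds. It then forms
$$\hat P=b^{-1}f(\mathcal W)\Omega\Omega^Tf(\mathcal W).$$
The total cost is $O(npbd)$. We take $b=\lceil C_0\log n\rceil$, with $C_0$ large enough in terms of $\eta$.

*Case $K\ge b$.* By Lemma 6, the rows of $f(\mathcal W)$ have squared norm $O(1/m)$. By Bernstein's inequality, with probability at least $1-n^{-3}$,
$$m\|\hat P-P\|_\infty=O\big(\sqrt{\log(n)/b}\big).$$
For $C_0$ large, this gives $|m\hat P_{ij}-\rho M^*_{ij}|<\rho/2$ for all $i\ne j$. Thresholding $m\hat P$ at $\rho/2$ then recovers the off-diagonal entries of $M^*$, and hence $G^*$. Both claims follow.

*Case $K<b$.* Let $\hat M_{ij}$ be $1/K+\rho m\hat P_{ij}/8$, clipped to $[0,1]$. With $F=f(\mathcal W)^2$, we have $\mathbb E_\Omega\hat P=F$ and
$$\mathbb E_\Omega\|\hat P\|^2=(1+1/b)\|F\|^2+(\operatorname{Tr}F)^2/b\le4K .$$
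By the second part of Lemma 6,
$$\sum_{i\ne j}(M^*_{ij}-1/K)F_{ij}=\operatorname{Tr}(HA^TPA)+O(K)=m(K-1)(\rho+o(1)).$$
We expand the square and use $K-1\ge K/2$. The total squared error, averaged over $\Omega$, is smaller than that of the constant estimator by at least $(\rho^2/16-o(1))n^2/K$. Clipping can only reduce the error, and the failure event of Lemma 6 adds at most $n^{-3}$ per entry. This proves the first claim. ∎

### B.1 Proof of Lemma 6

We use the following bound [16]. For $a\ge a'$, the singular values of an $a\times a'$ standard Gaussian matrix lie within $\sqrt{a'}+x$ of $\sqrt a$, with probability at least $1-2e^{-x^2/2}$. We always take $x=4\sqrt{\log n}$.

With probability at least $1-n^{-5}$, all clusters have size $m(1+o(1))$. Condition on such labels. Then $Y=\Sigma^{1/2}E_0$, where $E_0$ is standard Gaussian and $\Sigma=I+p^{-1}\Delta^2AA^T$. Since $\Sigma\succeq I$, the smallest singular value of $Y$ is at least that of $E_0$. Since $Y-E_0$ has rank at most $K$, the $(K+1)$-th singular value of $Y$ is at most $\|E_0\|_{op}$. This proves the claim on the last $n-K$ eigenvalues.

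Let $B_1$ be the matrix $A$ with normalized columns, and let $\ell=\lceil\log m\rceil$. For $j\le\ell$, take successive polar decompositions
$$\Big(I-\sum_{i<j}D_iD_i^T\Big)E_0^TB_j=D_j\alpha_j,\qquad\Big(I-\sum_{i\le j}B_iB_i^T\Big)E_0D_j=B_{j+1}\beta_j .$$
Here $D_j$ and $B_{j+1}$ have $K$ orthonormal columns, and $\alpha_j,\beta_j\succeq0$. With the convention $D_0\beta_0=0$,
$$E_0^TB_j=D_{j-1}\beta_{j-1}+D_j\alpha_j,\qquad E_0D_j=B_j\alpha_j+B_{j+1}\beta_j .$$

Given the earlier steps, the two decomposed matrices are standard Gaussian on subspaces of dimensions $p-(j-1)K$ and $n-jK$. Hence $\alpha_j=\sqrt p\,I+o(\sqrt n)$ and $\beta_j=\sqrt n\,I+o(\sqrt n)$, uniformly in $j$. We also have $\Sigma B_1=B_1((1+s)I+o(s))$, and $\Sigma B_j=B_j$ for $j\ge2$. Since $ps=\theta\sqrt{np}$, it follows that
$$\begin{aligned}\mathcal WB_1&=(\theta-s/\theta)B_1+\sqrt{1+s}\,B_2+o(1),\\ \mathcal WB_2&=\sqrt{1+s}\,B_1+B_3+o(1),\\ \mathcal WB_j&=B_{j-1}+B_{j+1}+o(1),\qquad3\le j\le\ell .\end{aligned}$$

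Define
$$\tilde B=\sqrt\rho\,\Big(B_1+\sqrt{1+s}\sum_{j=2}^\ell\theta^{1-j}B_j\Big).$$
The coefficients are summable, so $\tilde B^T\tilde B=I+o(1)$ and $\mathcal W\tilde B=(\theta+1/\theta)\tilde B+o(1)$. Thus $\mathcal W$ has $K$ eigenvalues within $o(1)$ of $\theta+1/\theta>2$, and these must be the top ones. The spectral gap gives $(I-P)\tilde B=o(1)$. As the ranks agree, $P=\tilde B\tilde B^T+o(1)$. Hence $B_1^TPB_1=\rho I+o(1)$, which proves the first two claims.

For the third claim, write the $i$-th coordinate vector as $a_i+y_i$, where $a_i=\mathbf 1_{G^*_{k_i}}/|G^*_{k_i}|$. Then $y_i$ is orthogonal to the columns of $A$, $\|y_i\|\le1$, and $\langle y_i,y_j\rangle=O(1/m)$ for $i\ne j$. By the second claim, $m\,a_i^TPa_j=\rho M^*_{ij}+o(1)$.

The law of $P$ is invariant under rotations that fix the columns of $A$. To bound the remaining terms, we may therefore fix $P$ and rotate the $y_i$ by a common uniform rotation of the orthogonal complement. Write a uniform unit vector as a normalized Gaussian vector, and apply the Gaussian tail bound and the Hanson–Wright inequality. With probability at least $1-n^{-5}$, for all $i,j$,
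$$|a_i^TPy_j|=O\Big(\sqrt{\frac{\log n}{mn}}\Big),\qquad\|P(y_i\pm y_j)\|^2=\omega\|y_i\pm y_j\|^2+O\Big(\frac{\sqrt{K\log n}}n\Big),$$
where $\omega=\operatorname{Tr}(P(I-B_1B_1^T))/(n-K)\le2/m$. By polarization,
$$y_i^TPy_j=\omega\langle y_i,y_j\rangle+O\big(\sqrt{K\log n}/n\big).$$
Adding the four terms of $P_{ij}=(a_i+y_i)^TP(a_j+y_j)$ and multiplying by $m$ gives the third claim. ∎
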